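\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A maximum principle behind the convexity of the Parisi functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
W.-K. Chen proved a joint convexity inequality for the Parisi functional, for ordered pairs of convex boundary conditions and pointwise ordered order parameters. We extend it to order parameters that cross but have ordered integrals, when the boundary conditions differ by a convex function or are of Ising type at zero field. In the Ising case at zero field, we also strengthen the convexity theorem of Auffinger and Chen: the Hessian is a Dirichlet form in the integrated order parameter, and the gradient obeys a maximum principle. Combining a version of this principle with recent results of Lopatto, we show that the Parisi measure of the Sherrington--Kirkpatrick model, in any fixed external field, is nondecreasing in the inverse temperature for the increasing convex order.
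\end{abstract}

\section{Introduction and main results}

The Sherrington--Kirkpatrick (SK) model \cite{SK} at inverse temperature $\beta>0$ and external field $h\in\R$ gives a configuration $\sigma\in\{-1,1\}^n$ the weight
$\exp\beta(n^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$,
where the $g_{ij}$ are independent standard Gaussians. Its limiting free energy is given by the Parisi formula, proved by Guerra \cite{G} and Talagrand \cite{T}. To state it, let $\mathcal C$ be the set of twice differentiable $\phi:\R\to\R$ with $\phi'$ and $\phi''$ bounded. For $\phi\in\mathcal C$ and a bounded measurable $a:[0,1]\to[0,\infty)$, let $F$ solve
\begin{equation}\label{pde}
\partial_sF+\tfrac12\bigl(\partial_{yy}F+a(s)(\partial_yF)^2\bigr)=0,\qquad F(1,\cdot)=\phi .
\end{equation}
The solution is defined by the Hopf--Cole transformation for step functions and by $L^1$-continuity in general. The Parisi functional is $P_{\phi,x}(a):=F(0,x)$. Let
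$\psi_\beta(y)=\beta^{-1}\log(2\cosh\beta y)$
be the Ising boundary condition, and let $\M_\beta$ be the set of nondecreasing functions from $[0,1]$ to $[0,\beta]$. The limiting free energy equals
\begin{equation}\label{pf}
\beta\min_{a\in\M_\beta}\Bigl(P_{\psi_\beta,h}(a)-\frac12\int_0^1sa(s)\,ds\Bigr).
\end{equation}

The convexity of $P_{\phi,x}$ was first studied by Panchenko \cite{P}, who proved it along segments whose endpoints satisfy $a_1\le a_2$. W.-K. Chen \cite{C13} let the boundary condition move as well. Call a pair of convex functions $\phi_1,\phi_2\in\mathcal C$ \emph{ordered} if
\[
\text{both are even and $\phi_1'\le\phi_2'$ on $[0,\infty)$,}\qquad\text{or}\qquad |\phi_1'|\le\phi_2'\ \text{ on }\R .
\]
Theorem 1 of \cite{C13} asserts that, with $\phi=\alpha\phi_1+(1-\alpha)\phi_2$ and $a=\alpha a_1+(1-\alpha)a_2$,
\begin{equation}\label{joint}
P_{\phi,x}(a)\le\alpha P_{\phi_1,x}(a_1)+(1-\alpha)P_{\phi_2,x}(a_2)\qquad\text{for all }\alpha\in[0,1],
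\end{equation}
provided that $a_1\le a_2$ lie in $\M_1$ and $\phi_1\le\phi_2$ is an ordered pair of even functions or of nondecreasing functions.\footnote{Time is reversed in \cite{C13}. We quote the two conditions on the derivatives as they are used in the proofs there; they are interchanged in the displayed definition.}
For $\phi_1=\phi_2$, Auffinger and Chen \cite{AC} removed the condition $a_1\le a_2$ by a stochastic control formula, and they proved strict convexity in the Ising case; see also \cite{JT}. The minimizer of \eqref{pf} is therefore unique up to null sets. We write it as $a(s)=\beta\mu_\beta([0,s))$, where $\mu_\beta$ is the Parisi measure. The control method has since been extended to vector spins \cite{HBC} and to negative constants $a$ \cite{C23}. A different linear structure, that of quantile functions, is studied in \cite{Ho,CIM,BM}. In particular, Boursier and Mourrat \cite{BM} argue through the signs of the off-diagonal entries and row sums of a Hessian in those coordinates. We keep the linear structure of \eqref{joint} and find such a sign pattern in the coordinate
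\[
A(s):=\int_s^1a(t)\,dt .
\]
Throughout, $A_i$, $B$ and $B_i$ are obtained from $a_i$, $b$ and $b_i$ in the same way.

\smallskip

Our first result contains Theorem 1 of \cite{C13} and allows $a_1$ and $a_2$ to cross.

\begin{theorem}\label{thm1}
Let $\phi_1,\phi_2\in\mathcal C$ be convex, let $a_1,a_2\ge0$ be bounded and measurable, and let $x\in\R$. Then \eqref{joint} holds in each of the following cases.
\begin{itemize}
\item[$(i)$] $a_1\le a_2$ and $(\phi_1,\phi_2)$ is ordered.
\item[$(ii)$] $A_1\le A_2$, $\phi_2-\phi_1$ is convex, and either $(\phi_1,\phi_2)$ is ordered or $A_1(0)=A_2(0)$.
\item[$(iii)$] $A_1\le A_2$, $x=0$, $\phi_i=\psi_{\beta_i}$ with $0<\beta_1\le\beta_2$, and $a_1,a_2\in\M_{\beta_1}$.
\end{itemize}
\end{theorem}

Cases $(i)$ and $(ii)$ come from the control formula. Case $(iii)$ rests on a structure that is the main subject of this paper. Convexity says that the Hessian of $P_{\psi_\beta,0}$ is a nonnegative quadratic form. We show that it is a Dirichlet form.

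\begin{theorem}\label{thm2}
For every $\beta>0$ and $a\in\M_\beta$, there are a continuous symmetric function $N$ on $[0,1]^2$ and a continuous function $\kappa$ on $[0,1]$, with $N(s,t)>0$ and $\kappa(s)>0$ for $s,t>0$, such that
\begin{align*}
&\partial_{\theta_1}\partial_{\theta_2}P_{\psi_\beta,0}(a+\theta_1b_1+\theta_2b_2)\big|_{\theta_1=\theta_2=0}\\
&\quad=\frac14\int_0^1\!\!\int_0^1N(s,t)\bigl(B_1(s)-B_1(t)\bigr)\bigl(B_2(s)-B_2(t)\bigr)\,ds\,dt+\frac12\int_0^1\kappa B_1B_2\,ds
\end{align*}
whenever $a+\theta_1b_1+\theta_2b_2\in\M_\beta$ for all small $\theta_1,\theta_2\ge0$.
\end{theorem}

Integrating over $(\theta_1,\theta_2)\in[0,1]^2$ and using $B_1(1)=B_2(1)=0$ gives a four-point inequality.

\begin{corollary}\label{cor}
Suppose that $a$, $a+b_1$, $a+b_2$ and $a+b_1+b_2$ lie in $\M_\beta$, and that
$(B_1(s)-B_1(t))(B_2(s)-B_2(t))\ge0$ for all $s,t$. Then
\[
P_{\psi_\beta,0}(a+b_1)+P_{\psi_\beta,0}(a+b_2)\le P_{\psi_\beta,0}(a)+P_{\psi_\beta,0}(a+b_1+b_2).
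\]
\end{corollary}

The case $b_1,b_2\ge0$ is the monotonicity behind Panchenko's argument, and the case $b_1=b_2$ is the convexity of Auffinger and Chen, both at zero field. The corollary allows $B_1$ to be any nondecreasing function of $B_2$, as long as the four points lie in $\M_\beta$.

The same structure gives a pointwise form of convexity, in which the boundary condition may also vary. Let $W$ be a standard Brownian motion, and define
\begin{equation}\label{sde}
\begin{gathered}
dX_s=a(s)\partial_yF(s,X_s)\,ds+dW_s,\qquad X_0=x,\\
\Gamma(s)=\e\,[\partial_yF(s,X_s)^2],\qquad \Lambda(s)=\e\,[\partial_{yy}F(s,X_s)^2].
\end{gathered}
\end{equation}
The gradient of $P_{\psi_\beta,0}$ with respect to $A$ is $\Lambda/2$, so its convexity amounts to the inequality $\int_0^1(A_2-A_1)(\Lambda_2-\Lambda_1)\,ds\ge0$. The next theorem determines the sign of $\Lambda_2-\Lambda_1$ at a single point.

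\begin{theorem}[Maximum principle]\label{thm3}
Let $|x|\le1$, $0<\beta_1\le\beta_2$ and $a_i\in\M_{\beta_i}$, with $a_2\le a_1$ on $[0,x^2)$. Let $\Lambda_i$ correspond to $(\psi_{\beta_i},a_i,x)$. If $A_2-A_1$ attains its maximum over $[0,1]$ at a point $\tau\ge x^2$, then
\[
\Lambda_1(\tau)\le\Lambda_2(\tau).
\]
The inequality is strict if $\tau>0$ and either $\beta_1<\beta_2$ or $A_1(\tau)<A_2(\tau)$.
\end{theorem}

\begin{example}
The conditions involving $x$ are void for $x=0$, but they cannot simply be dropped. Take $\beta_1=\beta_2=\beta$, $a_1\equiv0$, $a_2\equiv\beta$ and $\tau=0$. Then
\[
\frac{\Lambda_1(0)}{\Lambda_2(0)}=\Bigl(\frac{\e\sech^2(\beta(x+W_1))}{\sech^2(\beta x)}\Bigr)^2\longrightarrow e^{4\beta^2}>1\qquad\text{as }x\to\infty.
\]
\end{example}

Convexity gives the uniqueness of the Parisi measure, while a maximum principle can compare two of them. Auffinger and Chen \cite[Proposition 1]{ACL} showed that $\int q^2\mu_\beta(dq)$ is nondecreasing in $\beta$ when $h=0$, and remarked that some stochastic monotonicity of $\mu_\beta$ should be expected. We prove monotonicity in the increasing convex order, for every $h$. Let $q_+(\beta)=\max\operatorname{supp}\mu_\beta$ be the Edwards--Anderson parameter.

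\begin{theorem}\label{thm4}
Consider the SK model with a fixed $h\in\R$, and let $0<\beta_1<\beta_2$. Then
\[
\int f\,d\mu_{\beta_1}\le\int f\,d\mu_{\beta_2}
\]
for every nondecreasing convex $f$ on $[0,1]$. Moreover, $q_+(\beta_1)<q_+(\beta_2)$, unless $h=0$ and $\beta_2\le1$.
\end{theorem}

Theorem \ref{thm4} uses two recent preprints of Lopatto \cite{L1,L2}, for the connectedness of $\operatorname{supp}\mu_\beta$ and for two differential inequalities. These inputs are stated where they are needed, and Theorems \ref{thm1}--\ref{thm3} do not depend on them. We do not prove monotonicity in the usual stochastic order.

\section{Proofs}

A prime denotes a derivative in the space variable, and $g_s$ stands for $g(s,\cdot)$. We write $u=F'$, $C=F''$ and $\la g\ra_s=\e g(s,X_s)$. Let $H_t$ be the heat semigroup with generator $\frac12\partial_{yy}$. Let $T_{s,t}f(y)=\e[f(X_t)\mid X_s=y]$ and $\D=\partial_s+\frac12\partial_{yy}+au\,\partial_y$. We call a function \emph{unimodal} if it is even and nonincreasing on $[0,\infty)$.

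We use the standard regularity theory of \eqref{pde}; see \cite[Propositions 1 and 2]{ACP} and \cite[Theorem 4]{JT}. For $\phi=\psi_\beta$ and $a\in\M_\beta$, all spatial derivatives of $F$ of positive order are bounded and continuous. They converge uniformly, as do $F$ and $X$, when $a$ converges in $L^1$. Moreover, $F_s$ is even, $C>0$ and $u_s(\pm\infty)=\pm1$. Differentiating \eqref{pde} gives
\begin{equation}\label{calc}
\D u=0,\qquad\D(u^2)=C^2,\qquad\D C=-aC^2,\qquad\D(g')=(\D g)'-aCg'.
\end{equation}
By It\^o's formula, $\frac d{ds}\la g\ra_s=\la\D g\ra_s$ almost everywhere. Setting $v=-C'/C$, we get
\begin{equation}\label{moments}
\frac{d\Gamma}{ds}=\Lambda,\qquad\frac{d\Lambda}{ds}=\la C^2v^2\ra_s-2a(s)\la C^3\ra_s .
\end{equation}

The kernels of Theorem \ref{thm2} are defined as follows, for $\phi=\psi_\beta$, $a\in\M_\beta$ and any $x$. Put
\[
Q_s(f)=-2\la Cf''\ra_s-\int_0^sa(r)\bigl\la(T_{r,s}f)'\,(T_{r,s}C_s^2)'\bigr\ra_r\,dr .
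\]
This functional is linear and vanishes on constants. Let $f_1(y)=\sech^2(\beta y)=1-u(1,y)^2$ and $f_2=-\partial_\beta\psi_\beta$. For $s\le t$, define the continuous functions
\begin{equation}\label{kernels}
N(s,t)=N(t,s)=\tfrac12Q_s(T_{s,t}C_t^2),\quad\kappa(s)=\tfrac12Q_s(T_{s,1}f_1),\quad\eta(s)=Q_s(T_{s,1}f_2).
\end{equation}
Finally, for $s>0$, set
\[
e_s(y)=\frac ys-\frac xs\tanh\frac{xy}s,\qquad\omega_s=v_s-2a(s)u_s+e_s .
\]
We say that the time $s$ is \emph{good} if $\omega_s\ge0$ on $[0,\infty)$. Apart from cases $(i)$ and $(ii)$ of Theorem \ref{thm1}, all our results are derived from the following proposition.

\begin{proposition}\label{prop}
Let $x\in\R$, $0<\beta_1\le\beta_2$, $a_i\in\M_{\beta_i}$ and $b=a_2-a_1$. For $\theta\in[0,1]$, evaluate all quantities at $\beta=\beta_1+\theta(\beta_2-\beta_1)$ and $a=a_1+\theta b\in\M_\beta$.
\begin{itemize}
\item[$(i)$] For each $\tau\in[0,1]$ there is a continuous function $K\le0$ on $[0,\tau]$, with $K(0)=0$ if $x=0$, such that for all $\sigma\in[0,\tau]$,
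\begin{equation}\label{main}
\begin{split}
\partial_\theta\Lambda(\tau)={}&\int_\sigma^1N(\tau,t)\bigl(B(\tau)-B(t)\bigr)dt+\kappa(\tau)B(\tau)+(\beta_2-\beta_1)\eta(\tau)\\
&+\int_0^\sigma b(t)K(t)\,dt-K(\sigma)\bigl(B(\tau)-B(\sigma)\bigr).
\end{split}
\end{equation}
\item[$(ii)$] If $s$ is good, then $\kappa(s)>0$, $\eta(s)>0$ and $N(s,t)>0$ for $t\ge s$. Every $s\in(0,1]$ with $s\ge x^2$ is good.
\item[$(iii)$] If $\beta_1<\beta_2$ and $B(\tau)=\max B$, then $\partial_\theta u_\tau$ is nonnegative on $[0,\infty)$ and is not identically zero.
\end{itemize}
\end{proposition}

We will also use the familiar first derivative, which is a special case of \eqref{w} below. If $x=0$ and $\beta_1=\beta_2$, then $\Gamma(0)=0$ and
\begin{equation}\label{first}
\partial_\theta P_{\psi_\beta,0}(a)=\frac12\int_0^1b\,\Gamma\,ds=\frac12\int_0^1B\Lambda\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
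Write $\alpha_1=\alpha$, $\alpha_2=1-\alpha$ and $b=a_2-a_1$. The hypotheses of $(i)$ and $(ii)$ are preserved if we convolve the $\phi_i$ with a centered Gaussian and average the $a_i$ over the cells of a partition. So we may assume that the $\phi_i$ are smooth, with bounded derivatives of positive order, and that the $a_i$ are step functions. It\^o's formula then gives the control representation of \cite{AC},
\begin{equation}\label{control}
P_{\phi,x}(a)=\max_\nu\e\Bigl[\phi\Bigl(x+W_1+\int_0^1a\nu\,ds\Bigr)-\frac12\int_0^1a\nu^2ds\Bigr].
\end{equation}
Here $\nu$ ranges over bounded progressively measurable processes, and $M_s=u(s,X_s)$ is a maximizer.

Let $X$ and $M$ correspond to the averaged pair $(\phi,a)$. Consider the martingales $M^i_s=T_{s,1}\phi_i'(X_s)$, which satisfy $M=\alpha_1M^1+\alpha_2M^2$. We use $M^i$ as a control for $(\phi_i,a_i)$ and bound $\phi_i$ below by its tangent at $X_1$; compare the martingale duality in \cite{Mo}. This gives
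\begin{align*}
P_{\phi_i,x}(a_i)&\ge\e\Bigl[\phi_i(X_1)+M_1^i\int_0^1(a_iM^i-aM)\,ds-\frac12\int_0^1a_i(M^i)^2ds\Bigr]\\
&=\e\phi_i(X_1)+\int_0^1\e\bigl[\tfrac12a_i(M^i)^2-aMM^i\bigr]ds .
\end{align*}
Summing with the weights $\alpha_i$, and setting $D(s)=\e[(M^2_s)^2-(M_s^1)^2]$, we obtain
\begin{equation}\label{gap}
\begin{split}
\sum_i\alpha_iP_{\phi_i,x}(a_i)-P_{\phi,x}(a)&\ge\frac12\int_0^1\e\Bigl[\sum_i\alpha_ia_i(M^i)^2-a\,(M)^2\Bigr]ds\\
&=\frac{\alpha_1\alpha_2}2\int_0^1\bigl(bD+a\,\e(M^2-M^1)^2\bigr)ds .
\end{split}
\end{equation}
Put $g^\pm_s=T_{s,1}(\phi_2'\pm\phi_1')$, so that $D(s)=\la g^+g^-\ra_s$. If $|\phi_1'|\le\phi_2'$, then $g^\pm\ge0$. If the pair is even and ordered, then the drift of $X$ and the functions $g^\pm_s$ are odd. Stopping $X$ at its first visit to $0$ shows that $g_s^\pm\ge0$ on $[0,\infty)$. Hence $D\ge0$ for every ordered pair, which proves $(i)$.

In case $(ii)$, both $g_s^\pm$ are nondecreasing, because the flow of \eqref{sde} preserves order. So $dD/ds=\la(g^+)'(g^-)'\ra_s\ge0$, and
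$\int_0^1bD\,ds=B(0)D(0)+\int_0^1B\,dD\ge0$.

For $(iii)$, write $P_{ij}=P_{\phi_i,0}(a_j)$. By \eqref{control}, the functional is convex in $\phi$, and it is convex in $a$ when $\phi$ is convex. Therefore
\[
P_{\phi,0}(a)\le\sum_{i,j}\alpha_i\alpha_jP_{ij}=\alpha_1P_{11}+\alpha_2P_{22}-\alpha_1\alpha_2\bigl[(P_{22}-P_{21})-(P_{12}-P_{11})\bigr].
\]
Proposition \ref{prop}, applied with two equal order parameters, gives $\partial_\beta\Lambda=\eta\ge0$. Since $B\ge0$, the derivative \eqref{first} is nondecreasing in $\beta\in[\beta_1,\beta_2]$. So the bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
When $x=0$, every $s>0$ is good, and the second line of \eqref{main} vanishes for $\sigma=0$. By \eqref{first} and \eqref{main}, the mixed derivative in Theorem \ref{thm2} equals
\[
\frac12\int_0^1B_1(s)\Bigl(\int_0^1N(s,t)\bigl(B_2(s)-B_2(t)\bigr)dt+\kappa(s)B_2(s)\Bigr)ds,
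\]
and it remains to symmetrize in $(s,t)$.

For Theorem \ref{thm3}, take $\sigma=x^2$ in \eqref{main}. On $[\sigma,1]$ the three kernels are nonnegative, by continuity at time $0$, and they are positive at positive times. Since $b\le0$ on $[0,\sigma)$ and $B(\tau)\ge B(1)=0$, all five terms are nonnegative. Under the additional hypotheses, the second or the third term is positive. Now integrate over $\theta$.
\end{proof}

We turn to Proposition \ref{prop}. We begin with a standard covariance inequality; compare \cite[Lemma 3]{ACL}.

\begin{lemma}\label{lem1}
If $f$ is bounded and unimodal, and $g$ is even, positive and of at most exponential growth, then $H_t(fg)/H_tg$ is unimodal.
\end{lemma}

\begin{proof}
The ratio at $y$ is the mean of $f$ under the probability measure on $[0,\infty)$ with density proportional to $g(r)e^{-r^2/2t}\cosh(ry/t)$. Its derivative in $y$ is the covariance of $f(r)$ and $(r/t)\tanh(ry/t)$. For $y\ge0$ the second function is nondecreasing in $r$, so the covariance is nonpositive.
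\end{proof}

Part $(i)$ of the next lemma and the factorization of the density behind $(iii)$ appear in \cite{L1,L2}. We include their short proofs. Part $(ii)$ is the property that will determine the sign of $Q_s$.

\begin{lemma}\label{lem2}
Let $\phi=\psi_\beta$, $a\in\M_\beta$ and $0\le s\le t\le1$. Then $T_{s,t}$ preserves bounded continuous unimodal functions, and the following hold.
\begin{itemize}
\item[$(i)$] $v_s\ge2a(s)u_s$ on $[0,\infty)$.
\item[$(ii)$] If $f$ is one of $T_{s,t}C_t^2$, $T_{s,1}f_1$, $T_{s,1}f_2$, then $f$ is even and positive, vanishes at infinity, and satisfies $f'+a(s)u_sf\le0$ on $[0,\infty)$.
\item[$(iii)$] If $s>0$ and $\zeta\in C^1_b(\R)$ is odd and nonnegative on $[0,\infty)$, then
$\la\zeta'\ra_s\ge\la\zeta\,(e_s-a(s)u)\ra_s$.
\end{itemize}
\end{lemma}

\begin{proof}
All the monotonicity statements and weak inequalities pass to the limit along nondecreasing step functions that converge to $a$ in $L^1$ and agree with it at $s$ and $t$. So in proving them we may take $a$ to be a step function. If $a=m$ on $(r,r')$, then
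\begin{equation}\label{hc}
e^{mF_r}=H_{r'-r}\,e^{mF_{r'}},\qquad e^{mF_r}\,T_{r,r'}f=H_{r'-r}(e^{mF_{r'}}f).
\end{equation}
Together with Lemma \ref{lem1}, this proves the first assertion.

$(i)$ The claim is that $C_s+a(s)u_s^2$ is unimodal. At time $1$, the function $C+\beta u^2$ is constant. Going backward in time, $C+mu^2$ is transported by $T$ on an interval where $a=m$, by \eqref{calc}. Lowering $m$ adds a positive multiple of the unimodal function $-u^2$.

$(ii)$ The inequality says that $e^{a(s)F_s}f$ is unimodal. For nonnegative $f$, unimodality of $e^{mF}f$ is preserved when $m$ is lowered. By \eqref{hc} and Lemma \ref{lem1} with $g=1$, it is also preserved backward across an interval where $a=m$. It thus suffices to check it for $C_t^2$ at time $t$, which follows from $(i)$, and to check that $f_1\cosh(\beta y)$ and $f_2\cosh(\beta y)$ are unimodal. This is clear for $f_1$. Next, $f_2(y)=\beta^{-2}S(\beta y)$ with $S(y)=\log(2\cosh y)-y\tanh y$. For $y>0$,
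\[
0<S(y)=\int_y^\infty\frac r{\sinh r}\,\frac{\sinh r}{\cosh^2r}\,dr\le\frac y{\sinh y\cosh y}=-\frac{S'(y)}{\tanh y},
\]
which is the required inequality. Finally, for any $a\in\M_\beta$, the functions $C_t^2$, $f_1$, $f_2$ are positive and vanish at infinity; for the first, note that $C_t$ is unimodal and integrable. Since the drift is bounded, $T$ preserves both properties.

$(iii)$ Both integrands are even, so we may start $X$ from $\pm x$ with equal probabilities. Let $\rho_r$ be the density of $X_r$. Let $p_r(y)\propto e^{-y^2/2r}\cosh(xy/r)$ be the density of Brownian motion with the same initial law, and put $R_r=\rho_re^{-a(r)F_r}/p_r$. By \eqref{hc}, $R$ is constant on the first interval where $a$ is constant. On each later one it evolves by $R_{r'}=H_{r'-r}(R_rp_r)/H_{r'-r}p_r$. When $a$ increases by $\delta$, it is multiplied by the unimodal function $e^{-\delta F_r}$. So $R_s$ is unimodal by Lemma \ref{lem1}. Since $e_s=-p_s'/p_s$, this means that $-\rho_s'/\rho_s\ge e_s-a(s)u_s$ on $[0,\infty)$. Integration by parts gives the claim.
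\end{proof}

\begin{proof}[Proof of $(ii)$ in Proposition \ref{prop}]
If $s\ge x^2$, then $e_s\ge0$ on $[0,\infty)$, and $s$ is good by Lemma \ref{lem2}$(i)$.

Now let $s$ be good, put $m=a(s)$, and let $f$ be as in Lemma \ref{lem2}$(ii)$. The function $j(r)=\la T_{r,s}f\cdot T_{r,s}C_s^2\ra_r$ is nonnegative. Its derivative is $\la(T_{r,s}f)'(T_{r,s}C_s^2)'\ra_r$, which is nonnegative because both functions are unimodal. The integral in $Q_s(f)$ is therefore at most $mj(s)$, and
\[
Q_s(f)\ge\la-2Cf''-mC^2f\ra_s .
\]
Consider the odd function $\zeta=-C(2f'+muf)$. By Lemma \ref{lem2}$(ii)$, we have $\zeta\ge-Cf'\ge0$ on $[0,\infty)$. Differentiation gives
\[
-2Cf''-mC^2f=\zeta'+v\zeta+muCf' .
\]
Hence, by Lemma \ref{lem2}$(iii)$,
\[
Q_s(f)\ge\bigl\la\zeta\,(e_s-mu+v)+muCf'\bigr\ra_s=\bigl\la\zeta\omega_s+mu\,(\zeta+Cf')\bigr\ra_s\ge\la-Cf'\omega_s\ra_s .
\]
The last integrand is nonnegative. For $y>|x|$ we have $\omega_s(y)\ge e_s(y)>0$. Also $f'<0$ somewhere in this range, since $f$ is positive and vanishes at infinity. As $X_s$ has a positive density, $Q_s(f)>0$.
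\end{proof}

\begin{proof}[Proof of $(i)$ and $(iii)$ in Proposition \ref{prop}]
Indicate the parameter by a superscript. The quotient $w=(F^{\theta+\delta}-F^\theta)/\delta$ solves
\[
\partial_sw+\tfrac12w''+\tfrac12a^\theta(u^\theta+u^{\theta+\delta})w'=-\tfrac12b\,(u^{\theta+\delta})^2 .
\]
The coefficients and the terminal value of this linear equation are bounded together with all their spatial derivatives. So each spatial derivative of $w$ is bounded by a constant times $|\beta_2-\beta_1|+\|b\|_{L^1}$, and converges uniformly as $\delta\to0$. The limit $w=\partial_\theta F$ satisfies $\D w=-\frac12bu^2$, that is,
\begin{equation}\label{w}
w_r=T_{r,\tau}w_\tau+\frac12\int_r^\tau b(t)\,T_{r,t}u_t^2\,dt\quad(r\le\tau),\qquad w(1,\cdot)=-(\beta_2-\beta_1)f_2 .
\end{equation}
By \eqref{calc}, $\partial_tT_{r,t}u_t^2=T_{r,t}C_t^2$. Also $b(t)=\partial_t(B(\tau)-B(t))$. Applying \eqref{w} between the times $\tau$ and $1$ and integrating by parts, we find
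\begin{equation}\label{wtau}
w_\tau=\frac{B(\tau)}2\bigl(1-T_{\tau,1}f_1\bigr)-(\beta_2-\beta_1)T_{\tau,1}f_2-\frac12\int_\tau^1\bigl(B(\tau)-B(t)\bigr)T_{\tau,t}C_t^2\,dt .
\end{equation}
With Lemma \ref{lem2}$(ii)$, this proves $(iii)$.

For $(i)$, put $g_r=T_{r,\tau}C_\tau^2$. Apply It\^o's formula to $g_r(X_r^{\theta+\delta})$, divide by $\delta$ and let $\delta\to0$. Since the drift has $\theta$-derivative $bu+aw'$, we get
\[
\partial_\theta\Lambda(\tau)=2\la Cw''\ra_\tau+\int_0^\tau\la(bu+aw')g'\ra_r\,dr .
\]
Substituting \eqref{w} turns this into
\begin{equation}\label{split}
\partial_\theta\Lambda(\tau)=-Q_\tau(w_\tau)+\int_0^\tau b(t)K(t)\,dt,
\end{equation}
where
\[
K(t)=\la ug'\ra_t+\frac12\int_0^ta(r)\la(T_{r,t}u_t^2)'\,g'\ra_r\,dr .
\]
The functions $g_r$ and $-T_{r,t}u_t^2$ are unimodal, so $K\le0$. If $x=0$, then $K(0)=0$. By \eqref{calc}, $\D(ug')=Cg''-auCg'$. When we differentiate $K$, the second of these terms cancels the contribution of the upper limit of the integral. As $g_r=T_{r,t}g_t$, we are left with
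\[
\frac{dK}{dt}=\la Cg''\ra_t+\frac12\int_0^ta(r)\la(T_{r,t}C_t^2)'\,g'\ra_r\,dr=-\frac12Q_t(g_t)=-N(t,\tau).
\]
Consequently,
\[
\int_\sigma^\tau bK\,dt=-K(\sigma)\bigl(B(\tau)-B(\sigma)\bigr)+\int_\sigma^\tau N(\tau,t)\bigl(B(\tau)-B(t)\bigr)dt .
\]
Inserting this and \eqref{wtau} into \eqref{split}, and recalling \eqref{kernels}, gives \eqref{main}.
\end{proof}

It remains to prove Theorem \ref{thm4}. Take $x=h$ and $a(s)=\beta\mu_\beta([0,s))$. By the uniqueness of the minimizer and compactness, $a$ is a continuous function of $\beta$ in $L^1$. We use the following known results.
\begin{itemize}
\item[(P1)] $\Gamma(q)=q$ and $\Lambda(q)\le1$ for $q\in\operatorname{supp}\mu_\beta$. See \cite[Theorem 5]{ACP}, \cite[Lemma 2.6]{L1} and \cite[Lemma 2.2]{L2}.
\item[(P2)] $\operatorname{supp}\mu_\beta=[q_-,q_+]$ with $q_-\le q_+<1$. If $h\ne0$, then $q_->0$ \cite[Theorem 1.1]{L2}. If $h=0$, then $0=q_-<q_+$ for $\beta>1$ \cite[Theorem 1.1]{L1}, while it is classical that $\mu_\beta=\delta_0$ for $\beta\le1$.
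\end{itemize}
If $q_-<q_+$, these facts, \eqref{moments} and the left-continuity of $a$ give
\begin{equation}\label{marg}
\Gamma(s)=s,\quad\Lambda(s)=1\quad\text{on }[q_-,q_+],\qquad\la C^2v^2\ra_s=2a(s)\la C^3\ra_s\quad\text{on }(q_-,q_+].
\end{equation}

The support may contain times $s<h^2$, which Theorem \ref{thm3} does not cover. The next two lemmas show that these times are still good, with room to spare. They are needed only for $h\ne0$ and are proved in the appendix. For a given time $s$, write
\[
m=a(s),\qquad z=v_s-2mu_s,\qquad c=C(s,0),\qquad k=-c^{-2}C''(s,0)-2m .
\]

\begin{lemma}\label{lem3}
Let $\phi=\psi_\beta$, $a\in\M_\beta$ and $m>0$. At time $s$ and for $y\ge0$,
\[
0\le ku\le z\le\frac{ku}{\sqrt{1-u^2}},\qquad c(1-u^2)\le C\le c\sqrt{1-u^2},\qquad\frac{uC}{1-u^2}\le z+mu .
\]
In particular, $u\ge\tanh(cy)$ and $c\le k+m$.
\end{lemma}

\begin{lemma}\label{lem4}
Let $a$ be the minimizer of \eqref{pf}, and suppose that $q_-<s\le q_+$ and $s<h^2$. Then $c\ge1$, $k\ge0.31c$, and $e_s(y)\ge-0.3c\tanh(cy)$ for $y\ge0$.
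\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm4}]
If $h=0$ and $\beta_1\le1$, the result follows from (P2), so we exclude this case. The conclusions are transitive. We may therefore assume that $\beta_1,\beta_2$ lie in a fixed compact subinterval of $(0,\infty)$ and that $\beta_2-\beta_1$ is smaller than a constant depending on this interval and on $h$. Let $a_i$ be the two minimizers, with supports $[q^i_-,q^i_+]$, and use the notation of Proposition \ref{prop}.

For $s<1$ close to $1$, we have $B(s)=(\beta_2-\beta_1)(1-s)>0$. Let $\tau<1$ be the largest maximizer of $B$. Then $\tau\in\operatorname{supp}\mu_{\beta_2}$. Indeed, otherwise $a_2$ is constant near $\tau$. If $\tau>0$, this makes $B$ convex, hence constant, near $\tau$. If $\tau=0$, it makes $B$ nondecreasing near $0$. Both contradict the choice of $\tau$. We claim that
\begin{equation}\label{claim}
\tau>q^1_+ .
\end{equation}

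Suppose first that $q_-^1<\tau\le q_+^1$, and set $\sigma=\min(q_-^1,q_-^2)$. We check that every $s\in(\sigma,\tau]$ is good for all $\theta\in(0,1)$. We may assume that $s<h^2$. Choose $i$ with $a_i(s)=\max(a_1(s),a_2(s))>0$. Then $q_-^i<s\le q_+^i$, so Lemma \ref{lem4} applies to $a_i$; let $c\ge1$ be the corresponding constant. We have $0<a^\theta(s)\le a_i(s)$. When $\beta_2-\beta_1$ is small, the bound preceding \eqref{w} shows that $C(s,0)$ and $C''(s,0)$ vary little with $\theta$, uniformly in $s$. Hence $k^\theta\ge0.305c$ and $c^\theta\ge0.99c$. By Lemma \ref{lem3} and the concavity of $\tanh$ on $[0,\infty)$,
\[
z^\theta(y)\ge0.305c\tanh(0.99cy)\ge0.3c\tanh(cy)\ge-e_s(y)\qquad(y\ge0).
\]
So $s$ is good. Since $b=0$ on $[0,\sigma]$, all terms of \eqref{main} are nonnegative, and the third is positive. Thus $\Lambda_2(\tau)>\Lambda_1(\tau)=1$, which contradicts (P1).

Suppose next that $\tau\le q_-^1$ and $h\ne0$. Then $\tau\ge q_-^2>0$ and $a_1=0$ on $[0,\tau]$. The inequality $B(0)\le B(\tau)$ forces $a_2=0$ there too. So $X_\tau=h+W_\tau$ for all $\theta$, and Proposition \ref{prop}$(iii)$ gives $\Gamma_1(\tau)<\Gamma_2(\tau)=\tau$. On the other hand, $\Lambda_1$ is nondecreasing on $[0,q_-^1]$ by \eqref{moments}, so $\Lambda_1\le1$ there. This gives $\Gamma_1(\tau)\ge\Gamma_1(q_-^1)-(q_-^1-\tau)=\tau$, a contradiction.

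Suppose finally that $\tau\le q_-^1$ and $h=0$, so that $\tau=0$. Here we use the well-known sum rule $A_i(0)=1$. To see it, note that for either minimizer $C=\beta(1-u^2)$ at time $q_+$, so $\la C\ra_{q_+}=A(q_+)$. On $[0,q_+]$ we have $\frac d{ds}\la C\ra_s=-a\Lambda=-a$. Therefore $A(0)=C(0,0)=\Lambda(0)^{1/2}=1$. It follows that $B(0)=0<\max B$, a contradiction. This proves \eqref{claim}.

In particular, $q_+^1<\tau\le q_+^2$. For $q\le q_+^1$,
\[
B(q)\le B(\tau)\le(\beta_2-\beta_1)(1-\tau)\le\frac{\beta_2-\beta_1}{\beta_1}A_1(q),
\]
that is, $A_2(q)/\beta_2\le A_1(q)/\beta_1$. The same holds for $q>q_+^1$, where the right-hand side is $1-q$. Since $A_i(q)/\beta_i=1-q-\int(r-q)_+\,\mu_{\beta_i}(dr)$, the asserted inequality holds for all functions $f(r)=(r-q)_+$. Every nondecreasing convex function on $[0,1)$ is a constant plus a positive mixture of these.
\end{proof}

\section*{Appendix}

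The methods of this appendix are adapted from Lopatto. The use of $u$ as a coordinate and the propagation of signs of derivatives follow \cite{L1}, and we claim no novelty for Lemma \ref{lem3}. The Gaussian comparison and the weighted integrations by parts in the proof of Lemma \ref{lem4} follow the strategy of \cite{L2}.

\begin{proof}[Proof of Lemma \ref{lem3}]
After rescaling, \cite[Proposition 3.1]{L1} gives, for $m=a(s+)>0$ (with $a(1+)=\beta$) and $y\ge0$,
\begin{equation}\label{lop}
z'\ge0,\qquad\tfrac12vz'-z''\ge0 .
\end{equation}
It also bounds these two quantities and $v$ by a constant depending only on $\beta$. In the notation of \cite{L1}, the three quantities are $2Q$, $H_x$ and $2z$. In particular, $v$, $v'$ and $v''$ are bounded. The second inequality in \eqref{lop} says that $\sqrt C\,z'$ is nonincreasing. Both inequalities persist when $m$ is lowered to $a(s)$, because $C$ is unimodal.

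We first show that $G:=v''+vv'=C\,(v'/C)'$ is nonnegative on $[0,\infty)$. By approximation, we may take $a$ to be a step function that is positive on $[s,1]$. From \eqref{calc} we compute successively
\begin{align*}
\D v&=vv'-2aCv,\\
\D v'&=(v')^2+vv''+2aCv^2-3aCv',\\
\D v''&=3v'v''+vv'''-2aCv^3+7aCvv'-4aCv'',
\end{align*}
and hence
\[
\D G-vG'-4(v'-aC)G=-3vv'(v'-2aC).
\]
By Lemma \ref{lem2}$(i)$ and \eqref{lop}, the right-hand side is nonpositive for $y\ge0$. The function $G$ is bounded and continuous on $[s,1]\times[0,\infty)$, and it vanishes at $y=0$ and at time $1$. The coefficients are bounded. The parabolic comparison principle, applied backward on each interval where $a$ is constant, gives $G\ge0$.

Now regard $z$, $v$ and $C$ as functions of $u\in[0,1)$. Then $dC/du=-v=-(z+2mu)$, and $C\to0$ as $u\to1$. The function $J=dz/du=z'/C$ is nondecreasing because $G\ge0$, and $J(0)=k\ge0$. Thus $z\ge ku$ and $v/u$ is nondecreasing. So $C$ is a concave function of $u^2$ that vanishes at $1$. Hence $C/(1-u^2)$ is nondecreasing, and it is at least $c$.

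By \eqref{lop}, $JC^{3/2}$ is nonincreasing, and therefore so is $J(1-u^2)^{3/2}$. Since $u/\sqrt{1-u^2}$ is the primitive of $(1-u^2)^{-3/2}$ that vanishes at $0$, the ratio $z\sqrt{1-u^2}/u$ is nonincreasing. Its initial value is $k$, which gives the upper bound on $z$. Its monotonicity also gives
\[
C-m(1-u^2)=\int_u^1z(r)\,dr\le\frac{z\sqrt{1-u^2}}u\int_u^1\frac{r\,dr}{\sqrt{1-r^2}}=\frac{z(1-u^2)}u,
\]
which is the third assertion. It implies $-dC/du\ge uC/(1-u^2)$, so $C\le c\sqrt{1-u^2}$. Dividing the third assertion by $u$ and letting $u\to0$ gives $c\le k+m$. Finally, $u'\ge c(1-u^2)$ gives $u\ge\tanh(cy)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
Since $\la C^2\ra_s=1$ and $C\le c$, we have $c\ge1$. Set
\[
\xi=|h|/\sqrt s>1,\qquad d=\xi^2-1,\qquad\lambda=c\sqrt s,\qquad I(t)=\e\sech^2\bigl(\lambda(t+Z)\bigr),
\]
where $Z$ is standard Gaussian. By Lemma \ref{lem1}, $I$ is unimodal. If $f$ is smooth, bounded and unimodal, then $H_{s-r}f(X_r)$ has the nonpositive drift $au(H_{s-r}f)'$, so $\e f(X_s)\le\e f(h+W_s)$. Thus \eqref{marg} and Lemma \ref{lem3} yield
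\begin{equation}\label{I}
1=\la sC^2+1-u^2\ra_s\le(1+\lambda^2)\,\e\sech^2(cX_s)\le(1+\lambda^2)I(\xi).
\end{equation}
We claim that this forces
\begin{equation}\label{two}
d\le0.3\lambda^2\qquad\text{and}\qquad L:=\frac{d^{3/2}}{1+d}\le0.3\lambda .
\end{equation}

The number $I(\lambda)$ is the minimal mean square error in estimating a uniform sign $\varepsilon$ from $\lambda\varepsilon+Z$. It is strictly smaller than the error $1/(1+\lambda^2)$ of the best linear estimator. So \eqref{I} gives $\lambda>\xi>1$. Let $d_0=\min(d,0.3\lambda^2)$ and $t=\sqrt{1+d_0}\le\xi$. The function $\log\cosh\sqrt r$ has slope at most $1/2$. Using this and then comparing power series,
\[
e^{-y^2/2}\cosh(ty)\le\cosh(\sqrt{d_0}\,y)\le0.7+0.3\cosh(\lambda y).
\]
Therefore
\[
I(\xi)\le I(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_\R\frac{e^{-y^2/2}\cosh(ty)}{\cosh^2(\lambda y)}\,dy\le\frac{1.4+0.3\pi}{\sqrt{2\pi e}}\,\frac{e^{-d_0/2}}\lambda\le\frac{4e^{-d_0/2}}{7\lambda},
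\]
and \eqref{I} gives $\lambda+\lambda^{-1}\ge\frac74e^{d_0/2}$. On $[1,\infty)$, the function $(\lambda+\lambda^{-1})e^{-0.15\lambda^2}$ has logarithmic derivative at most $\lambda(\lambda^{-2}-\lambda^{-4}-0.3)<0$. Its value at $1$ is $2e^{-0.15}<\frac74$. Hence $d_0\ne0.3\lambda^2$, so $d_0=d<0.3\lambda^2$. If $d\le1$, then $L\le\sqrt d/2\le0.3\lambda$. If $d>1$, then $\lambda^{-2}\le0.3$, and $1.3\lambda\ge\frac74e^{d/2}\ge\frac{7e}8d$. This gives $\lambda\ge1.8d$ and $L\le d/2\le0.3\lambda$. So \eqref{two} holds.

Let $g(y)=\xi\tanh(\xi y)-y$. It is concave on $[0,\infty)$, with $g(0)=0$ and $g'(0)=d$, so $y\ge g/d$. On the initial interval where $g'>0$, \eqref{two} gives
\[
0<g'=d-(g+y)^2\le d\Bigl(1-\frac{g^2}{L^2}\Bigr)\le0.3\lambda^2\Bigl(1-\frac{g^2}{(0.3\lambda)^2}\Bigr).
\]
Thus $g(y)\le0.3\lambda\tanh(\lambda y)$ on that interval, and also beyond it, where $g$ decreases. Since $-e_s(y)=s^{-1/2}g(y/\sqrt s)$, this is the asserted bound on $e_s$.

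It remains to bound $k$. We now know that $e_s\ge-0.3cu$ on $[0,\infty)$, so Lemma \ref{lem2}$(iii)$ gives
\[
\la\zeta'\ra_s\ge-(m+0.3c)\la\zeta u\ra_s .
\]
With $\zeta=uC^2$, this reads $\la C^3\ra_s\ge\la C^2(2uv-(m+0.3c)u^2)\ra_s$. Multiplying by $2m$ and using the last identity of \eqref{marg}, we get
\begin{equation}\label{lower}
\la C^2z^2\ra_s\ge2m(m-0.3c)\la C^2u^2\ra_s .
\end{equation}
With $\zeta=u^3C$ and Lemma \ref{lem3}, it gives
\[
3\la C^2u^2\ra_s\ge\la u^3C(z+mu-0.3cu)\ra_s\ge0.7\Bigl\la\frac{C^2u^4}{1-u^2}\Bigr\ra_s .
\]
By the upper bound on $z$ in Lemma \ref{lem3}, it follows that
\[
\la C^2z^2\ra_s\le k^2\Bigl\la C^2u^2+\frac{C^2u^4}{1-u^2}\Bigr\ra_s\le\frac{37}7k^2\la C^2u^2\ra_s .
\]
Comparing with \eqref{lower} yields $\frac{37}7k^2\ge2m(m-0.3c)$. If $k<0.31c$, then $m\ge c-k>0.69c$. The left-hand side is then below $0.51c^2$ and the right-hand side is above $0.53c^2$, which is impossible. Hence $k\ge0.31c$.
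\end{proof}

\end{document}
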